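# A Gaussian-Delay Interpose PUF can be PAC Learned from About $n^{\max(k_u,k_l)/2}+n/\varepsilon$ Uniformly Random Challenges

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we bound the number of uniformly random challenge response pairs needed to learn an $n$-stage $(k_u,k_l)$-Interpose PUF. We assume independent Gaussian delays, fixed $k_u$ and $k_l$, and an interpose position that is a constant fraction of the chain away from both ends. Let $\kappa=\max(k_u,k_l,2)$. First, we prove that all but an exponentially small fraction of devices can be learned to error $\varepsilon$ in polynomial time from $O((n^{\kappa/2}\log n+n/\varepsilon)\log(1/\delta))$ pairs. This holds down to $\varepsilon=e^{-cn}$ and under classification noise of constant rate below $1/2$. The bound previously stated was of order $m^2n^{k_l}/\varepsilon^3$, where $m$ measures the delay precision. We then show that the term $n/\varepsilon$ is necessary for every learner, and that the exponent $\max(k_u,k_l)/2$ cannot be lowered by statistical query algorithms or low-degree tests.

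## 1 Introduction

A device that authenticates itself with a stored key is only as safe as the memory holding that key. A Physically Unclonable Function (PUF) instead derives its responses from manufacturing variations. Its security then depends on how many challenge response pairs (CRPs) an eavesdropper needs in order to model it. The Arbiter PUF (APUF) is a linear threshold function (LTF) and is easy to model. The XOR APUF and the Interpose PUF (iPUF) [16] combine several APUFs to raise the cost.

Ganji, Tajik and Seifert [8] analysed the $k$-XOR APUF in the PAC model and obtained a bound of order $n^k$ in the number of stages. For the $(k_u,k_l)$-iPUF, Chatterjee, Mukhopadhyay and Hazra [5] (see also [6]) state the bound
$$O\big(\log(1/\delta)/\varepsilon+m^2(n+2)^{k_l}/\varepsilon^3\big),$$
where $m$ bounds the discretized delays. Their argument replaces the interpose bit by a coin. This does not give arbitrarily small error: by their Equation (11), even the true lower layer then errs with constant probability. Wisiol et al. [20] found experimentally that the two layers can be learned in turn, at about the cost of a $\max(k_u,k_l)$-XOR APUF.

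An iPUF is a function of a constant number of LTFs. Such functions are learnable in time $n^{O(1/\varepsilon^2)}$ under the uniform distribution [10], and in time $2^{\tilde O(\sqrt n)}\mathrm{poly}(1/\varepsilon)$ under any distribution [1] (see also [14]). The closest result to ours concerns Gaussian inputs. Damian, Lee and Bruna [7] recover a hidden subspace to accuracy $\varepsilon$ from a degree-$k$ statistic with $O(n^{k/2}/\varepsilon+n/\varepsilon^2)$ samples, and prove a low-degree lower bound with the same exponent (see also [12]). Challenges are Boolean, and the Berry–Esseen approximation gives no information below error $n^{-1/2}$. This lack of anti-concentration is an obstacle even for one noisy LTF [4].

In this work, we learn both layers in polynomial time from
$$O\big((n^{\kappa/2}\log n+n/\varepsilon)\log(1/\delta)\big)\text{ CRPs},\qquad \kappa=\max(k_u,k_l,2).$$
The result (Theorem 1) is for Gaussian delays, uniform challenges, fixed $k_u,k_l$, an interpose position away from the ends, and $\varepsilon\ge e^{-cn}$. For the usual $(1,k)$ and $(k,k)$ designs with $k\ge2$, it halves the exponent stated in [5]. It also removes $m$, and replaces the factor $\varepsilon^{-3}$ by an additive term $n/\varepsilon$. Theorem 2 shows that this term is optimal. It also gives the lower bound $n^{\max(k_u,k_l)/2-o(1)}$ in two restricted models, so in those models no bound can ignore $k_u$.

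The statement in [5] is phrased for every challenge distribution, and we do not prove that statement. An efficient learner of that kind would learn intersections of two polynomial-weight halfspaces (Section 3.1), for which no polynomial-time algorithm is known. Our hypotheses do transfer to any test distribution chosen independently of the device (Corollary 1).

## 2 Background

This section fixes the model of the device, the standard inequalities that we use, and the learning model.

### 2.1 Physically Unclonable Functions

#### 2.1.1 Arbiter PUF

A challenge $\mathsf c\in\{\pm1\}^n$ is encoded by its parity vector $x=(x_1,\dots,x_n,1)$, where $x_i=\prod_{j\ge i}\mathsf c_j$. For a uniform challenge, $x_1,\dots,x_n$ are independent uniform signs, so $\mathbb E\,xx^T=I$. An APUF outputs $\mathrm{sign}(a\cdot x)$, with $\mathrm{sign}(0)=1$.

In the Gaussian delay model, all stage delays are independent and identically distributed Gaussians. By the additive delay formula [5, Section 2.1.1], the weights $a_i$ are then independent centered Gaussians. After scaling, the first and last have variance $1/2$ and the others have variance $1$.

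#### 2.1.2 XOR Arbiter PUF

A $k$-XOR APUF outputs the product of the responses of $k$ APUFs, called chains, to a common challenge.

#### 2.1.3 Interpose PUF

The upper layer of a $(k_u,k_l)$-iPUF is a $k_u$-XOR APUF, which computes a bit $s$ from $\mathsf c$. The lower layer is a $k_l$-XOR APUF with $n+1$ stages. It computes the response $f$ from $(\mathsf c_1,\dots,\mathsf c_t,s,\mathsf c_{t+1},\dots,\mathsf c_n)$. We call the iPUF *manufactured* if its chains are independent draws from the Gaussian delay model.

Throughout, $k_u,k_l\ge1$ and $\alpha\in(0,1/2)$ are fixed, and $\alpha n\le t\le(1-\alpha)n$.

### 2.2 Polynomials and random matrices

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a function $h$ on the cube, $\|h\|_p$ is its $L^p$ norm and $h^{\le k}$ is its orthogonal projection on polynomials of degree at most $k$.

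**Hypercontractivity** [17, Theorem 9.21]. If $h$ has degree at most $k$ and $p\ge2$, then $\|h\|_p\le(p-1)^{k/2}\|h\|_2$.

**Matrix concentration** [19, Theorem I, applied after centering]. Let $X_1,\dots,X_N$ be independent copies of a $d_1\times d_2$ random matrix $X$. Put $v=\max(\|\mathbb EXX^T\|,\|\mathbb EX^TX\|)$ and $d=d_1+d_2$. Then
$$\mathbb E\Big\|\frac1N\sum_aX_a-\mathbb EX\Big\|\le C\sqrt{\frac{v\log d}{N}}+\frac{C\log d}{N}\Big(\mathbb E\max_a\|X_a\|^2\Big)^{1/2}.\tag{1}$$

### 2.3 PAC Model

The learner receives independent CRPs $(x,y)$ with uniform challenges and $y\in\{\pm1\}$. With probability $1-\delta$ it must output $h$ with $\mathrm{err}(h)=\Pr[h(x)\ne f(x)]\le\varepsilon$.

Fix $\beta_0\in(0,1]$. We call the CRPs *$\omega$-corrupted* if
$$\mathbb E[y\mid x]=\beta\tilde f(x),\qquad \beta_0\le\beta\le1,\qquad|\tilde f|\le1,\qquad\mathbb E|\tilde f-f|\le\omega .$$
This allows an adversary to change $f$ on an $\omega/2$ fraction of the challenges, followed by classification noise of rate $(1-\beta)/2$. Noise-free CRPs have $\beta=1$ and $\omega=0$. The learner need not know $t$ or $\beta$.

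The letters $c,C$ and the $O(\cdot)$ notation denote positive constants depending only on $k_u,k_l,\alpha,\beta_0$. Time is counted in real arithmetic operations, with $O(n^3)$ charged for an $n\times n$ singular value decomposition.

## 3 PAC Learning of Interpose PUF

First, we represent the iPUF exactly by $k_u+2k_l$ LTFs. Next, we compute the low-degree part of the response and use it to find all weight vectors to constant accuracy. As in the splitting attack [20], the lower layer comes first, and the upper layer is learned from the challenges on which the interpose bit matters. We then refine all vectors together by Perceptron-type updates in shrinking bands. Finally, we calculate the sample complexity and prove the lower bounds.

### 3.1 LTF Representation of Interpose PUF

Let $u_1,\dots,u_{k_u}$ be the upper weight vectors. A lower chain with weights $a\in\mathbb R^{n+2}$ has delay difference $v^s\cdot x$, where
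$$v^{\pm}=(\pm a_1,\dots,\pm a_t,\ \pm a_{t+1}+a_{t+2},\ a_{t+3},\dots,a_{n+2}).$$
With $s=\prod_j\mathrm{sign}(u_j\cdot x)$ and $g_\pm=\prod_j\mathrm{sign}(v_j^\pm\cdot x)$, we get
$$f=\frac{g_++g_-}{2}+s\,\frac{g_+-g_-}{2}.\tag{2}$$

For example, take $k_u=k_l=1$ and let $a_{t+1}=-a_{t+2}$ be large and positive. On challenges with $x_{t+1}=1$ we have $g_-=-1$, so $f$ is an arbitrary intersection of two halfspaces. This is the obstacle to distribution-free learning mentioned in the introduction.

From now on the $K=k_u+2k_l$ vectors $u_j,v_j^\pm$ are scaled to unit length. We also list them, starting with $u_1$, as the rows $w_1,\dots,w_K$ of a matrix $W$. Then $f=F(\mathrm{sign}(Wx))$ for a known Boolean function $F$ that depends on each of its $K$ arguments.

Put $\rho=1-2t/n$. Let $\Gamma$ be the $K\times K$ matrix with unit diagonal, entry $\rho$ for each pair $(v_j^+,v_j^-)$, and zeros elsewhere. Its eigenvalues lie in $[2\alpha,2]$. For a unit vector $w$, put
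$$\Lambda_w(\xi)=\exp\Big(-\tfrac14\sum_{i\le n}\sin^2(\xi w_i)\Big).$$

**Definition.** An iPUF is *$(\tau,\eta)$-regular* if

* (R1) every entry of $W$ has absolute value at most $\tau$;
* (R2) every entry of $WW^T-\Gamma$ has absolute value at most $\tau$;
* (R3) $\int_{1/\tau\le|\xi|\le1/(\tau\eta)}\Lambda_w(\xi)\,d\xi\le\tau$ for every row $w$ of $W$.

Regularity is preserved when $\eta$ increases. The learner will succeed on every regular device.

**Lemma 1.** *There is $c_*>0$ such that, for every sufficiently small fixed $\tau$, a manufactured iPUF is $(\tau,e^{-c_*n})$-regular with probability $1-e^{-\Omega(n)}$.*

*Proof.* Let $a$ be one of the $K$ vectors before scaling, and let $w=a/|a|$. The coordinates of $a$ are independent centered Gaussians with variances in $[1/2,2]$, all but three of them equal to $1$. The expected Gram matrix of the unscaled vectors is $n\Gamma+O(1)$. Gaussian and Bernstein tail bounds therefore give (R1) and (R2) with probability $1-e^{-\Omega(n)}$. With the same probability, $\sqrt n/2\le|a|\le2\sqrt n$, and at least $n/10$ indices $i\le n$ have $1/4\le|a_i|\le1/2$.

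These indices satisfy $1/(8\sqrt n)\le|w_i|\le1/\sqrt n$. Hence $\Lambda_w(\xi)\le e^{-c\xi^2}$ for $|\xi|\le\sqrt n$, and for small $\tau$ this range contributes at most $\tau/2$ to (R3).

On the remaining range, substitute $\lambda=\xi/|a|$. Its contribution is at most
$$2\sqrt n\int_{1/2\le|\lambda|\le2e^{c_*n}/(\tau\sqrt n)}\exp\Big(-\tfrac14\sum_{i\le n}\sin^2(\lambda a_i)\Big)d\lambda .$$
For $|\lambda|\ge1/2$ we have $\mathbb E\sin^2(\lambda a_i)\ge(1-e^{-1/4})/2$. Thus $\mathbb E\exp(-\frac14\sin^2(\lambda a_i))\le e^{-3c_*}$ for an absolute constant $c_*>0$. The displayed quantity has expectation at most $8e^{-2c_*n}/\tau$, and Markov's inequality finishes the proof. ∎

In Sections 3.2–3.4 the device is $(\tau,\eta)$-regular. There $o(1)$ denotes a quantity tending to zero as $\tau\to0$ and, if a band width $\sigma$ is present, $\sigma\to0$. The convergence is uniform in $n$, $t$, $\eta$, the device and all auxiliary vectors. To prove such a bound, we may take any sequence of instances with $\tau,\sigma\to0$ and pass to subsequences.

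### 3.2 Dependence of the response on the two layers

Consider a sequence of matrices $Q$ with a fixed number of orthonormal rows $q_j\in\mathbb R^{n+1}$ and largest entry tending to zero. By (R1) and (R2), any orthonormal family in the row space of $W$ is of this kind.

**Lemma 2.** *Let $V$ have a fixed number of rows of bounded norm, all orthogonal to the rows of $Q$. For fixed vectors $\xi,\lambda$,*
$$\mathbb Ee^{i(\xi\cdot Qx+\lambda\cdot Vx)}-e^{-|\xi|^2/2}\,\mathbb Ee^{i\lambda\cdot Vx}\to0 .$$
*In particular, $Qx$ converges in law to a standard Gaussian vector and is asymptotically independent of $Vx$.*

*Proof.* Assume $\xi\neq0$. Put $p=Q^T\xi$, $z=V^T\lambda$ and $\vartheta=\max_i|p_i|\to0$. Let $H=\{i:|z_i|>\vartheta^{1/4}\}\cup\{n+1\}$. Then $\sum_{i\in H}|p_i|=O(\vartheta^{1/2})$, so deleting these coordinates of $p$ changes the first expectation by $o(1)$.

Since $p\cdot z=0$, we have $\sum_{i\notin H}p_iz_i=o(1)$. Also $\sum_{i\notin H}p_i^2=|\xi|^2-o(1)$. The expansion $\log\cos a=-a^2/2+O(a^4)$ now gives
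$$\prod_{i\notin H}\cos(p_i+z_i)=e^{-|\xi|^2/2+o(1)}\prod_{i\notin H}\cos z_i .\qquad∎$$

For vectors $p_1,\dots,p_k$ define the homogeneous multilinear polynomial
$$[p_1,\dots,p_k]=\sum_{i_1,\dots,i_k\le n\text{ distinct}}\ \prod_{l=1}^kp_{l,i_l}x_{i_l}.$$
Suppose that $k$ is fixed, the $p_l$ have norm at most $1$ and entries $o(1)$, and $z$ has norm at most $1$ and $z_{n+1}=0$. Then
$$(z\cdot x)[p_1,\dots,p_k]=[z,p_1,\dots,p_k]+\sum_l(z\cdot p_l)\,[p_j:j\ne l]+o(1),\tag{3}$$
where the error is a polynomial of degree $k-1$, measured in $L^2$.

To see this, collect the terms in which the index of $z$ equals $i_l$. For each choice of the other $k-1$ indices, they give the sum $z\cdot p_l$ with those $k-1$ summands omitted. Each omitted summand is $o(1)$. Finally, $\|\sum_{\text{distinct}}T_{i_1\dots i_{k-1}}x_{i_1}\cdots x_{i_{k-1}}\|_2\le\sqrt{(k-1)!}\,\|T\|_F$ for every array $T$.

Expanding the product of two such polynomials also gives
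$$\mathbb E\,[p_1,\dots,p_k][p'_1,\dots,p'_k]=\mathrm{per}\big((p_a\cdot p'_b)_{a,b}\big)+o(1),\tag{4}$$
where per is the permanent.

**Lemma 3.** *Let $G$ be a fixed bounded function, continuous almost everywhere, with expansion $\sum_{\mathbf a}G_{\mathbf a}\mathrm{He}_{\mathbf a}$ in monic Hermite polynomials. Let $[q^{\mathbf a}]$ be the bracket in which $q_j$ occurs $\mathbf a_j$ times. Then, in $L^2$,*
$$G(Qx)^{\le k}=\sum_{|\mathbf a|\le k}G_{\mathbf a}[q^{\mathbf a}]+o(1).$$

*Proof.* The last coordinates of the $q_j$ are $o(1)$. Up to negligible terms, (3) is therefore the recurrence $z_j\mathrm{He}_{\mathbf a}=\mathrm{He}_{\mathbf a+e_j}+\mathbf a_j\mathrm{He}_{\mathbf a-e_j}$. Induction gives $\|\mathrm{He}_{\mathbf a}(Qx)-[q^{\mathbf a}]\|_2\to0$ for each fixed $\mathbf a$. In the inductive step, an error of bounded degree stays $o(1)$ after multiplication by $q_j\cdot x$, by Hölder's inequality and hypercontractivity.

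This proves the lemma for the truncation $G_D$ of $G$ to any fixed degree $D\ge k$. All moments of $Qx$ are bounded, so Lemma 2 shows that $\|(G-G_D)(Qx)\|_2$ tends to the Gaussian norm of $G-G_D$. Let $D\to\infty$. ∎

We apply this to products of signs. Let $J$ be a set of $k$ rows of $W$, and let $H$ be a fixed function of the signs of some other rows. Suppose that, according to $\Gamma$, the rows in $J$ are orthogonal to each other and to the rows used by $H$. Then
$$\Big(H\prod_{j\in J}\mathrm{sign}(w_j\cdot x)\Big)^{\le k}=(2/\pi)^{k/2}\,\mathbb E[H]\,[w_j:j\in J]+o(1).\tag{5}$$

Indeed, orthonormalize the rows involved, starting with $J$, and pass to a subsequence on which $\rho$ converges. The function is then within $o(1)$ in $L^2$ of $G(Qx)$, for a fixed $G(z)=\mathrm{sign}(z_1\cdots z_k)H_0(z_{k+1},\dots)$. This $G$ is odd in each of $z_1,\dots,z_k$. Its only Hermite term of degree at most $k$ is therefore $(2/\pi)^{k/2}\mathbb E[H_0]z_1\cdots z_k$.

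**Lower layer.** Apply (5) to the four terms of (2), using $\mathbb Es=o(1)$:
$$f^{\le k_l}=\tfrac12(2/\pi)^{k_l/2}\big([v_1^+,\dots,v_{k_l}^+]+[v_1^-,\dots,v_{k_l}^-]\big)+o(1).\tag{6}$$

**Upper layer.** By (2), $f\cdot(g_+-g_-)/2=s\,\mathbf 1[g_+\ne g_-]$. Hence
$$\big(f\cdot(g_+-g_-)/2\big)^{\le k_u}=(2/\pi)^{k_u/2}\Pr[g_+\ne g_-]\,[u_1,\dots,u_{k_u}]+o(1).\tag{7}$$
Lemma 2 and the formula for the correlation of Gaussian signs give
$$\Pr[g_+\ne g_-]=\tfrac12\Big(1-\big(\tfrac2\pi\arcsin\rho\big)^{k_l}\Big)+o(1)\ge\alpha-o(1).\tag{8}$$

**One lower chain.** If $k_l=1$, Equation (6) reveals only $v_1^++v_1^-$. We then use a form of the mirroring trick of [18]. Let $p_\pm$ be the unit vectors along $v_1^+\pm v_1^-$. They are orthogonal, and $v_1^\pm=ap_+\pm bp_-$ with $a,b>0$ and $2ab=\sqrt{1-\rho^2}+o(1)$. With $z_1=p_+\cdot x$ and $z_2=p_-\cdot x$, we have, apart from ties,
$$f\,\mathrm{sign}(z_1)=\mathbf 1[a|z_1|>b|z_2|]+s\,\mathrm{sign}(z_1z_2)\,\mathbf 1[a|z_1|<b|z_2|].$$

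In the Gaussian limit, the second term is odd in at least three independent coordinates. The first is even in $z_1$ and in $z_2$. Integration in polar coordinates shows that its correlations with $z_1^2-1$ and $z_2^2-1$ are $2ab/\pi$ and $-2ab/\pi$. By Lemma 3, for some $\mu\in[0,1]$,
$$\big(f\,\mathrm{sign}(p_+\cdot x)-\mu\big)^{\le2}=\frac{\sqrt{1-\rho^2}}{2\pi}\big([p_+,p_+]-[p_-,p_-]\big)+o(1).\tag{9}$$

### 3.3 Estimation of the weight vectors to constant accuracy

We use tensor unfolding [15]. As in [7], we avoid multiplying a sample by itself.

Let $\bar z$ denote the first $n$ coordinates of a vector $z$. Let $\chi$ be the vector of all monomials $\prod_{i\in S}x_i$ with $S\subseteq[n]$ and $|S|=k-1$. Define
$$A_k(h)=\mathbb E[h(x)\,\bar x\chi^T].$$
For unit vectors $z$ and $b$, the polynomial $(z\cdot\bar x)(b\cdot\chi)$ has degree at most $k$ and $L^2$ norm at most $C$. Thus
$$\|A_k(h)\|\le C\|h^{\le k}\|_2.\tag{10}$$

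By (3), $A_k([p_1,\dots,p_k])=\sum_l\bar p_lb_l^T+o(1)$ in operator norm, where $b_l$ is the coefficient vector of $[p_j:j\ne l]$. Equations (6), (7) and (9) therefore give $A_k(h)=A^*+o(1)$ in each of the following cases.

| $h$ | $k$ | rank $r$ of $A^*$ | column space of $A^*$ is spanned by |
|---|---|---|---|
| $f$, if $k_l\ge2$ | $k_l$ | $2k_l$ | all $\bar v_j^\pm$ |
| $f$, if $k_l=1$ | $1$ | $1$ | $\bar p_+$ |
| $f\,\mathrm{sign}(p_+\cdot x)-\mu$, if $k_l=1$ | $2$ | $2$ | $\bar v_1^+,\bar v_1^-$ |
| $f\cdot(g_+-g_-)/2$ | $k_u$ | $k_u$ | all $\bar u_j$ |

In each case the nonzero singular values of $A^*$ lie in $[c,C]$. In the first row, $A^*$ is a constant multiple of $\sum_{j,\pm}\bar v_j^\pm(b_j^\pm)^T$. By (4), up to $o(1)$, the $b_j^\pm$ are unit vectors whose only nonzero mutual inner products are $b_j^+\cdot b_j^-=\rho^{k_l-1}$. Since $|\rho|^{k_l-1}\le1-2\alpha$, both families have well-conditioned Gram matrices. In the other rows both families are orthonormal up to $o(1)$. Their scalar factors are bounded below, by (8) and $|\rho|\le1-2\alpha$.

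**Lemma 4.** *Let $k\le\kappa$, let $\ell$ be a label with $|\ell|\le2$, and put $A=A_k(\mathbb E[\ell\mid x])$. Let $\hat A_1,\hat A_2$ be the averages of $\ell\,\bar x\chi^T$ over two independent samples of size $N=\lceil Rn^{\max(k,2)/2}\log n\rceil$, where $R\ge1$. Then*
$$\mathbb E\|\hat A_1\hat A_2^T-AA^T\|\le CR^{-1/2}.$$

*Proof.* We have $\|A\|\le C$ by (10), and
$$\hat A_1\hat A_2^T-AA^T=(\hat A_1-A)\hat A_2^T+A(\hat A_2-A)^T.\tag{11}$$
Since $\mathbb E\chi\chi^T=I$ and $|\chi|^2\le n^{k-1}$, inequality (1) gives
$$\mathbb E\|\hat A_i-A\|\le C\sqrt{\max(n,n^{k-1})\log n/N}+Cn^{k/2}\log n/N .$$
For $k\le2$ this is at most $CR^{-1/2}$, and the lemma follows from (11) and independence. For $k\ge3$ it gives $\mathbb E\|\hat A_2\|\le Cn^{(k-2)/4}$.

Let $k\ge3$. Fix a matrix $B$ of the same shape as $A$, and put $X=\ell\,\bar x(B\chi)^T$. Hypercontractivity for each row and Minkowski's inequality give
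$$(\mathbb E|B\chi|^8)^{1/8}\le C\|B\|_F\le C\sqrt n\,\|B\|.$$
For a unit vector $z$, Cauchy–Schwarz then yields $\mathbb E[(z\cdot\bar x)^2|B\chi|^2]\le Cn\|B\|^2$. Also $\mathbb EX^TX\preceq4nBB^T$. So the parameter $v$ in (1) is at most $Cn\|B\|^2$. Moreover,
$$(\mathbb E\max_a\|X_a\|^2)^{1/2}\le(N\,\mathbb E\|X\|^8)^{1/8}\le CN^{1/8}n\|B\|.$$
As $N\ge n^{3/2}$, inequality (1) gives
$$\mathbb E\|(\hat A_i-A)B^T\|\le C\|B\|\Big(\sqrt{\frac{n\log n}{N}}+\frac{n\log n}{N^{7/8}}\Big)\le C\|B\|\,R^{-1/2}n^{-(k-2)/4}.$$
Apply this to the first term of (11) with $B=\hat A_2$, conditionally on $\hat A_2$, and to the second with $B=A$. ∎

The inner product $\chi(x)\cdot\chi(x')$ depends only on the Hamming distance between $x$ and $x'$. Hence $\hat A_1\hat A_2^T$ can be computed in time $O(N^2n)$.

A *call* computes the span of the top $r$ left singular vectors of $\hat A_1\hat A_2^T$. It guesses each vector sought by drawing an independent uniform unit vector from this span and appending a zero coordinate. The *initialization* makes one call for each applicable row of the table, in order. The labels are formed from $h$ by replacing $f$ with $y$, and the unknown vectors with earlier guesses. In the third row, $\mu$ is replaced by a number drawn once, uniformly from $[-1,1]$.

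**Lemma 5.** *Fix $\sigma_0>0$. If $\tau$ and $\omega$ are small enough, the initialization uses $O(n^{\kappa/2}\log n)$ CRPs and, with probability at least $p_0>0$, returns unit vectors with $|\hat w_j-w_j|\le\sigma_0$ for all $j$. Here the constants may depend on $\sigma_0$.*

*Proof.* Consider a call in which $\|\mathbb E[\ell\mid x]-\beta h\|_2\le\zeta$. Take $R=\zeta^{-2}$, and take $\tau$ so small that $\|A_k(h)-A^*\|\le\zeta$. Put $M=\hat A_1\hat A_2^T$ and $M^*=\beta^2A^*A^{*T}$. By (10), Lemma 4 and Markov's inequality, $\|M-M^*\|\le C\zeta$ with probability at least $1/2$.

On this event, the $(r+1)$-st singular value of $M$ is at most $C\zeta$. If $\Pi$ is the projection on the computed span, it follows that $\|(I-\Pi)M^*\|\le C\zeta$. Each vector sought has $\bar w=M^*z$ with $|z|\le C$, so it lies within $C\zeta$ of the span. The span has dimension at most $K$. Hence all guesses are within $C\zeta$ of their targets with probability bounded below in terms of $\zeta$.

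Now suppose that a guess $\hat w$ is within $\zeta'$ of its target $w$. Chebyshev's inequality and Lemma 2 give
$$\Pr[\mathrm{sign}(\hat w\cdot x)\ne\mathrm{sign}(w\cdot x)]\le\Pr[|w\cdot x|\le\sqrt{\zeta'}]+\zeta'\le C\sqrt{\zeta'}+o(1).$$
The number replacing $\mu$ is within $\zeta'$ of $\beta\mu$ with probability at least $\zeta'/2$. The next call then satisfies $\|\mathbb E[\ell\mid x]-\beta h\|_2\le C(\zeta'^{1/4}+\sqrt\omega)+o(1)$.

There are at most three calls. Choose their accuracies from last to first, and then choose $\tau$ and $\omega$. ∎

### 3.4 Perceptron updates near the decision boundary

Restricting attention to a shrinking band around the current hyperplane is a known method for one LTF under continuous distributions [2, 21]. Condition (R3) makes it available on the cube, even for exponentially thin bands. The next lemma adapts the Fourier proof of the local limit theorem [3, Chapter 10]. Its auxiliary vectors are arbitrary. This is needed because the learner's error vector may be concentrated on a few coordinates.

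**Lemma 6.** *Let $w$ be a row of $W$, let $\tau\le1/2$ and $\eta\le\sigma\le1$, and put $x^\perp=x-(w\cdot x)w$.*

*(a) For all vectors $d,z$ of norm at most $1$ and all $L\ge0$,*
$$\Pr\big[\,|w\cdot x|\le\sigma(1+|d\cdot x|),\ \max(|d\cdot x|,|z\cdot x|)\ge L\,\big]\le C\sigma e^{-L/2}.$$

*(b) Let $V$ have a fixed number of rows of norm at most $1$. Let $\Phi(a,q)$ be a fixed bounded Borel function that vanishes for large $|a|$. Suppose that for each $q$, only finitely many points $(a,q)$ are discontinuities of $\Phi$. Then*
$$\frac1\sigma\,\mathbb E\,\Phi\Big(\frac{w\cdot x}{\sigma},Vx\Big)=\frac1{\sqrt{2\pi}}\int\mathbb E\,\Phi(a,Vx^\perp)\,da+o(1).$$

*Proof.* By (R1), $\Lambda_w(\xi)\le e^{-\xi^2/8}$ for $|\xi|\le1/\tau$. Together with (R3), this gives $\int_{|\xi|\le1/(\tau\eta)}\Lambda_w\le C$. We use the Fejér kernel
$$\varphi(a)=\int_{-1}^1(1-|\zeta|)e^{i\zeta a}d\zeta=\Big(\frac{\sin(a/2)}{a/2}\Big)^2 .$$

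(a) For $|p|\le1$ we have $|\cosh(p+iq)|^2=1+\sinh^2p-\sin^2q\le\exp(2p^2-\sin^2q)$. Thus $|\mathbb Ee^{(v+i\xi w)\cdot x}|\le e^2\Lambda_w(\xi)$ whenever $|v|\le1$. Since $\varphi\ge1/2$ on $[-1,1]$, every $\sigma'\ge\eta$ satisfies
$$\mathbb E\big[e^{v\cdot x}\mathbf 1[|w\cdot x|\le\sigma']\big]\le2\,\mathbb E\big[e^{v\cdot x}\varphi(w\cdot x/\sigma')\big]\le2e^2\sigma'\int_{|\xi|\le1/\sigma'}\Lambda_w\le C\sigma'.$$
Take $v=\pm d,\pm z$ and $\sigma'=(j+2)\sigma$. The part of the event on which the maximum lies in $[j,j+1)$ then has probability at most $C(j+2)e^{-j}\sigma$. Sum over the integers $j\ge\lfloor L\rfloor$.

(b) Pass to a subsequence on which $Vx^\perp$ converges in law to some $Y$. The function $\varphi_0(a)=\varphi(a)+\varphi(a+\pi)$ is positive and integrable. Its Fourier transform is continuous and supported in $[-1,1]$.

Fix a real $\zeta$ and a vector $\lambda$, and put $g(a)=\varphi_0(a)e^{i\zeta a}$. Write $V^T\lambda=bw+z$ with $z\perp w$, so that $z\cdot x=\lambda\cdot Vx^\perp$. Fourier inversion gives
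$$\frac1\sigma\mathbb E\big[g(w\cdot x/\sigma)e^{i\lambda\cdot Vx}\big]=\frac1{2\pi}\int\hat g(\sigma(\xi-b))\,\mathbb Ee^{i(\xi w+z)\cdot x}\,d\xi .$$
For small $\tau$, the integrand vanishes outside $|\xi|\le1/(\tau\eta)$. The inequalities $|\cos p|\le e^{-\frac12\sin^2p}$ and $\sin^2(p+q)\ge\frac12\sin^2p-q^2$ give
$$|\mathbb Ee^{i(\xi w+z)\cdot x}|\le e^{|z|^2/2}\Lambda_w(\xi).$$
By (R3), the range $|\xi|\ge1/\tau$ contributes $o(1)$. On the rest we apply Lemma 2 and dominated convergence. The limit is $(2\pi)^{-1/2}(\int g)\,\mathbb Ee^{i\lambda\cdot Y}$.

By Lévy's continuity theorem, the law of $(w\cdot x/\sigma,Vx)$, weighted by $\varphi_0(a)/\sigma$, converges weakly to the measure $(2\pi)^{-1/2}\varphi_0(a)\,da\otimes\mathrm{Law}(Y)$. The measure $(2\pi)^{-1/2}\varphi_0(a)\,da\otimes\mathrm{Law}(Vx^\perp)$ has the same limit. The function $\Phi/\varphi_0$ is bounded, and is continuous almost everywhere for the limit measure. Integrating it proves (b). ∎

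We now define the update of the $j$-th vector. Since $F$ depends on its $j$-th argument, there is $\theta\in\{\pm1\}^K$ (depending on $j$) such that $F(z)=\theta_jz_j$ whenever $z_l=\theta_l$ for all $l\ne j$. For a current estimate $\hat W$, put
$$r_j(q)=\prod_{l\ne j}\min\{1,(\theta_lq_l-1)_+\},\qquad U_j=\theta_j\,y\ \mathbf 1[|\hat w_j\cdot x|\le\sigma]\ r_j(\hat Wx)\ x .\tag{12}$$
Thus $U_j$ uses challenges that are close to the $j$-th hyperplane, far from the others, and on which the $j$-th LTF decides the response. Write $\mathrm{clip}(b)=\max(-1,\min(1,b))$.

**Lemma 7.** *Let $\sigma\ge\eta$, and let the $\hat w_l$ be unit vectors with $|\hat w_l-w_l|\le\sigma$ for all $l$. Put $w=w_j$, $d=(w_j-\hat w_j)/\sigma$ and*
$$\Psi=\mathbb E\big[\mathrm{clip}(d\cdot x^\perp)\,r_j(Wx^\perp)\,x^\perp\big].$$

*(a) $|\mathbb EU_j-\beta\sigma\sqrt{2/\pi}\,\Psi|\le o(1)\,\sigma+C\sqrt{\omega\sigma}$, and $\mathbb E|U_j|^2\le Cn\sigma$.*

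*(b) $|\Psi|\le1$ and $d\cdot\Psi\ge0$. There is a constant $\gamma_0\in(0,1/2]$ such that $d\cdot\Psi\ge\gamma_0$ whenever $|d|\ge1/2$ and $\tau,\sigma$ are small enough.*

*Proof.* (a) Fix a unit vector $z$. The band in (12) is the event $B=\{|w\cdot x/\sigma-d\cdot x|\le1\}$. Lemma 6(a) gives $\Pr[B]\le C\sigma$ and $\mathbb E[\mathbf 1_B(z\cdot x)^2]\le C\sigma$. The first bound proves the claim about $\mathbb E|U_j|^2$.

We make three replacements in $z\cdot\mathbb EU_j$, and bound each error by Cauchy–Schwarz.

1. Replace $y$ by $\beta f$. The error is at most $C\sqrt{\omega\sigma}$.
2. Replace $\theta_jf$ by $\mathrm{sign}(w\cdot x)$. Where $r_j(\hat Wx)>0$, these agree unless $|(\hat w_l-w_l)\cdot x|>1$ for some $l$. By the fourth moment bound, that event has probability $O(\sigma^4)$. The error is $O(\sigma^2)$.
3. Replace $r_j(\hat Wx)$ by $r_j(Wx)$. Since $r_j$ is Lipschitz, the error is $O(\sigma^{3/2})$.

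What remains is $\beta\,\mathbb E[\mathrm{sign}(w\cdot x)\mathbf 1_B\,r_j(Wx)(z\cdot x)]$. Insert continuous cutoffs in $d\cdot x$ and $z\cdot x$, equal to $1$ on $[-L,L]$ and to $0$ outside $[-L-1,L+1]$. Apply Lemma 6(b), with the rows of $V$ being $d$, $z$ and the rows of $W$. The integral over $a$ is
$$\int\mathrm{sign}(a)\,\mathbf 1[|a-b|\le1]\,da=2\,\mathrm{clip}(b).$$
Removing the cutoffs costs $O(\sigma e^{-L/4})$ on the left, by Lemma 6(a), and $O(\sigma/L)$ on the right, by Chebyshev's inequality. Letting $L\to\infty$ after $\tau,\sigma\to0$ proves (a).

(b) For a unit vector $z$ we have $|z\cdot\Psi|\le\mathbb E|z\cdot x^\perp|\le1$. With $b=d\cdot x^\perp$,
$$d\cdot\Psi=\mathbb E[b\,\mathrm{clip}(b)\,r_j(Wx^\perp)]\ge0 .$$
Both $w$ and $\hat w_j$ are unit vectors, so $0\le d\cdot w\le\sigma/2$. If $|d|\ge1/2$ and $\sigma\le1/2$, then $\mathbb Eb^2=|d|^2-(d\cdot w)^2\ge3/16$.

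Suppose that no $\gamma_0$ exists. Then there is a sequence with $\tau,\sigma\to0$, $|d|\ge1/2$ and $d\cdot\Psi\to0$. Write $b=\lambda\cdot Wx+d'\cdot x$, where $d'$ is orthogonal to the rows of $W$ and $\lambda$ is bounded. Pass to a subsequence on which $\rho$, $\lambda$ and the law of $d'\cdot x$ converge. By Lemma 2, $(Wx,d'\cdot x)$ converges to $(Z,Y)$, where $Z\sim N(0,\Gamma)$ is independent of $Y$. Fourth moments are bounded, so $\mathbb E(\lambda\cdot Z+Y)^2\ge3/16$.

By Fatou's lemma, $\lambda\cdot Z+Y=0$ almost surely on the event
$$\{\theta_l(Z_l-\Gamma_{lj}Z_j)>1\text{ for all }l\ne j\}.$$
This event has positive probability because $\Gamma$ is nonsingular. If $\lambda\ne0$, then $\lambda\cdot Z+Y$ has no atoms, which is impossible. If $\lambda=0$, independence forces $Y=0$ almost surely, which contradicts the second moment bound. ∎

A *round* at width $\sigma$ computes the average $\hat U_j$ of $U_j$ over $N$ fresh CRPs. For all $j$ simultaneously, it replaces $\hat w_j$ by the unit vector along $\hat w_j+\gamma_0\hat U_j$. Put $\gamma_1=\gamma_0^2\beta_0/16$.

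**Lemma 8.** *There are constants $\sigma_0,\gamma_2>0$ with the following property. Suppose that $\tau$ is small enough, $\eta\le\sigma\le\sigma_0$, $\omega\le\gamma_2\sigma$ and $\max_j|\hat w_j-w_j|\le\sigma$. Then, except with probability $Cn/(\sigma N)$, one round gives $\max_j|\hat w_j-w_j|\le(1-\gamma_1)\sigma$.*

*Proof.* Let $\gamma=\gamma_0\beta\sqrt{2/\pi}$, so that $\gamma_0\beta_0/2\le\gamma\le\gamma_0$. If $|d|\ge1/2$, Lemma 7(b) gives
$$|d-\gamma\Psi|^2\le1-2\gamma\gamma_0+\gamma^2\le1-8\gamma_1.$$
Otherwise $|d-\gamma\Psi|^2\le1/4+\gamma^2\le1/2$. In both cases $|d-\gamma\Psi|\le1-4\gamma_1$.

For small $\tau,\sigma_0,\gamma_2$, the bias in Lemma 7(a) is at most $\gamma_1\sigma$. By Chebyshev's inequality, $|\hat U_j-\mathbb EU_j|\le\gamma_1\sigma$ for all $j$, except with probability $Cn/(\sigma N)$. Then
$$|w_j-\hat w_j-\gamma_0\hat U_j|\le(1-2\gamma_1)\sigma .$$
A vector at distance $a<1$ from a unit vector makes an angle of at most $\arcsin a\le a+a^3$ with it. Normalization therefore adds at most $\sigma^3$, which is at most $\gamma_1\sigma$ for small $\sigma_0$. ∎

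### 3.5 Sample complexity

Fix $\sigma_0$ from Lemma 8. Then fix $\tau$ small enough for Lemmas 1, 5 and 8. Decrease $\gamma_2$ so that $\omega\le\gamma_2\sigma_0$ suffices for Lemma 5.

Let $\sigma_i=(1-\gamma_1)^i\sigma_0$, and let $T$ be the first index with $\sigma_T\le\eta$. A *trial* consists of the initialization followed by rounds $i=0,\dots,T-1$. Round $i$ has width $\sigma_i$ and uses $N_i=\lceil C'(T-i)^2n/\sigma_i\rceil$ CRPs, where $C'$ is a large constant.

**Proposition 1.** *Let $\eta\le\sigma_0$, let the device be $(\tau,\eta)$-regular, and let the CRPs be $\gamma_2\eta$-corrupted. A trial uses $O(n^{\kappa/2}\log n+n/\eta)$ CRPs and time $O(n^{\kappa+1}\log^2n+n^2/\eta)$. With probability at least $p_0/2$, it returns $\hat W$ with $\max_j|\hat w_j-w_j|\le\eta$. In that case $F(\mathrm{sign}(\hat Wx))$ has error at most $C\eta$.*

*Proof.* Suppose that the initialization succeeds. By Lemma 8, the rounds fail with total probability at most $\sum_iC/(C'(T-i)^2)\le1/2$. Since $1/\sigma_i\le(1-\gamma_1)^{T-1-i}/\eta$, we have $\sum_iN_i=O(n/\eta)$. Each of these CRPs is processed in time $O(n)$.

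If $\hat w_j\cdot x$ and $w_j\cdot x$ have different signs, then $|w_j\cdot x|\le|(w_j-\hat w_j)\cdot x|$. By Lemma 6(a) with $\sigma=\eta$ and $L=0$, this has probability $O(\eta)$. ∎

**Theorem 1.** *Fix $k_u,k_l,\alpha,\beta_0$ and put $\kappa=\max(k_u,k_l,2)$. There is $c>0$ such that the following holds for all large $n$ and all $\alpha n\le t\le(1-\alpha)n$. With probability at least $1-e^{-cn}$, a manufactured $(k_u,k_l)$-iPUF has this property. For all $e^{-cn}\le\varepsilon\le1/2$ and $0<\delta\le1/2$, Algorithm 1 uses*
$$O\Big(\Big(n^{\kappa/2}\log n+\frac n\varepsilon\Big)\log\frac1\delta\Big)$$
*uniformly random, $c\varepsilon$-corrupted CRPs, and with probability at least $1-\delta$ outputs a hypothesis of error at most $\varepsilon$. Its running time is $O((n^{\kappa+1}\log^2n+n^2/\varepsilon)\log(1/\delta))$.*

*Proof.* Let $\eta$ be a small constant multiple of $\varepsilon$, so that a successful trial has error at most $\varepsilon/4$. For small $c$ and large $n$ we have $\eta\ge e^{-c_*n}$ and $c\varepsilon\le\min(\gamma_2\eta,\varepsilon/4)$. Lemma 1 supplies regularity. Among $O(\log(1/\delta))$ independent trials, one yields $h^*$ with $\mathrm{err}(h^*)\le\varepsilon/4$, except with probability $\delta/2$.

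The algorithm selects the hypothesis with the fewest mistakes on $N$ fresh CRPs. For a candidate $h$ with $\mathrm{err}(h)>\varepsilon$, put $X=y(h^*(x)-h(x))/2$. Then $|X|\le1$, and
$$\mathbb EX\ge\beta(\mathrm{err}(h)-\mathrm{err}(h^*)-\omega)\ge\beta\,\mathrm{err}(h)/2,\qquad\mathbb EX^2\le2\,\mathrm{err}(h).$$
By Bernstein's inequality, $h$ does at least as well as $h^*$ with probability $e^{-\Omega(N\varepsilon)}$. So $N=O(\log(1/\delta)/\varepsilon)$ suffices for a union bound over the candidates. ∎

A successful trial recovers the weights themselves. Its hypothesis is therefore useful under other challenge distributions.

**Corollary 1.** *In the setting of Theorem 1, let $\omega=0$ and $\varepsilon\delta\ge e^{-cn}$. Let $\mathcal D$ be any challenge distribution chosen independently of the device. One can reach error $\varepsilon$ under $\mathcal D$ in time polynomial in $n,1/\varepsilon,1/\delta$, with probability $1-\delta-e^{-cn}$ over the device and the samples. This uses $O((n^{\kappa/2}\log n+n^{3/2}/(\varepsilon\delta))\log(1/\delta))$ uniform CRPs and $O(\log(1/\delta)/\varepsilon)$ CRPs from $\mathcal D$.*

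*Proof.* A successful trial can err at $x$ only if $|w_j\cdot x|\le\eta\sqrt{n+1}$ for some $j$. For fixed $x$, the unscaled delay $a\cdot x$ is Gaussian with variance at least $n/2$. Also, $|a|\le2\sqrt n$ on the event used in Lemma 1. So the $\mathcal D$-mass of such $x$, restricted to that event, has expectation $O(\eta\sqrt n)$ over the device.

Let $\eta$ be a small multiple of $\varepsilon\delta/\sqrt n$. By Markov's inequality, this mass is at most $\varepsilon/4$ except with probability $\delta/3$. Repeat the trials and select a hypothesis as in Theorem 1, using CRPs from $\mathcal D$ for the selection. ∎

### 3.6 Lower bounds on the number of CRPs

In this section the device is manufactured and the CRPs are uniform and noise-free. Probabilities include the choice of the device, and $o(1)$ refers to $n\to\infty$.

A statistical query [9] is a function $\phi(x,y)\in[-1,1]$. It is answered by its expectation, up to a given tolerance. Tolerance $N^{-1/2}$ corresponds to averaging over about $N$ CRPs. Low-degree tests [11] are a standard model for spectral and moment methods. Neither model contains all polynomial-time algorithms.

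Let $k=\max(k_u,k_l)$, and choose a layer with $k$ chains, which we call *hidden*. The *reference device* replaces the output of the hidden layer by a fresh fair coin for each CRP. When the upper layer is hidden, this is the random interpose bit of [5].

**Theorem 2.** *Fix $0<\nu<k/2$, and put $N_0=\lfloor n^{k/2-\nu}\rfloor$ and $D=n^{\nu/(4k)}$.*

*(a) Let $n$ be large and $e^{-cn}\le\varepsilon\le c$. Any learner that reaches error $\varepsilon$ with probability $1/2$ needs $\Omega(n/\varepsilon)$ CRPs, whatever its running time.*

*(b) Consider a learner that makes at most $e^D$ statistical queries of tolerance $N_0^{-1/2}$. There are valid answers on which its error is at least $\alpha/3$ with probability $1-o(1)$.*

*(c) Fix the layer that is not hidden. Let $P$ be a function of $N_0$ CRPs that has degree at most $D$ in the responses and depends arbitrarily on the challenges. Then $|\mathbb EP-\mathbb E_{\rm ref}P|\le o(1)\sqrt{\mathrm{Var}_{\rm ref}P}$.*

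*Proof.* (a) We use a counting argument in the manner of Long [13]. Put $\eta=2\varepsilon/\gamma_2$. Fix all chains except $u_1$, and fix a Boolean function $h$.

Run a trial on examples labelled by $h$. The law of its output does not depend on $u_1$. If the device is $(\tau,\eta)$-regular and $\mathrm{err}(h)\le\varepsilon$, these examples are $2\varepsilon$-corrupted CRPs. Proposition 1 then gives $|\hat w_1-u_1|\le\eta$ with probability at least $p_0/2$. The unit vector $u_1$ has density at most $2$ with respect to the uniform measure on the sphere in $\mathbb R^{n+1}$. Therefore
$$\Pr_{u_1}[\text{regular and }\mathrm{err}(h)\le\varepsilon]\le\frac2{p_0}\sup_{\hat w}\Pr[|u_1-\hat w|\le\eta]\le(C\varepsilon)^n .$$

Now fix also the learner's coins and its $N$ challenges. By adding unused CRPs, assume $N\ge n+1$. By Sauer's lemma, the responses take at most $(eN/(n+1))^{n+1}$ values as $u_1$ varies. The learner therefore has at most that many possible outputs. Averaging and using Lemma 1, we get
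$$1/3\le(eN/(n+1))^{n+1}(C\varepsilon)^n .$$
Since $\varepsilon^{1/(n+1)}\ge e^{-c}$, this gives $N=\Omega(n/\varepsilon)$. For small $\varepsilon$ this exceeds $n+1$, so the added CRPs do not affect the conclusion.

*A moment bound.* For (b) and (c), fix the layer that is not hidden. Write $f=f_0+bg$, where $g$ is the output of the hidden layer. If the upper layer is hidden, this is (2). Otherwise $f_0=0$ and $b=1$.

For challenges $x^1,\dots,x^q$, let $M_q$ be the expectation, over one hidden chain, of the product of its $q$ outputs. The chains are independent, so the expectation of $\prod_ag(x^a)$ over the hidden layer is $M_q^k$. We claim that, for independent uniform challenges,
$$\mathbb EM_q^{2k}\le(Cq^5/n)^{kq/2}.\tag{13}$$

After scaling, the $q$ delays of the chain are Gaussian with covariance $I+E$, where $E$ has zero diagonal. Split each off-diagonal entry at the interpose position. Whatever the interpose bits are, its absolute value is at most $|S|+|S'|+C/n$, where $S,S'$ are sums of independent signs with coefficients $O(1/n)$. Thus $\lambda=\|E\|_F$ satisfies $\|\lambda\|_p\le Cq\sqrt{p/n}$ for $p\ge2$.

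If $\lambda\le1/2$, write the delay vector as $\sqrt{1-\lambda}\,Z+H$, with $Z\sim N(0,I)$ and $H\sim N(0,\lambda I+E)$ independent. Given $H$, the signs are independent, and the $a$-th has mean at most $\sqrt2|H_a|$ in absolute value. Each $H_a$ has variance $\lambda$, so Hölder's inequality gives $|M_q|\le(2q\lambda)^{q/2}$. This bound is trivial if $\lambda>1/2$. Taking moments proves (13).

(b) Let $q$ be an even integer in $[2D,2D+2]$. For a fixed function $\psi$ with $|\psi|\le1$, inequality (13) gives
$$\mathbb E_g(\mathbb E_x\psi g)^q\le\mathbb E|M_q|^k\le(Cq^5/n)^{kq/4}.$$
By Markov's inequality, for large $n$, $|\mathbb E_x\psi g|>N_0^{-1/2}$ has probability at most $e^{-q}$.

Fix the learner's coins, and run it on the exact answers of the reference device. Its queries $\phi=\phi_0(x)+y\phi_1(x)$ and its output $h$ do not depend on the hidden layer. The true answer to $\phi$ differs from the reference answer by $\mathbb E[\phi_1bg]$. By a union bound, with probability $1-o(1)$ all the answers are valid and $|\mathbb E[hbg]|\le N_0^{-1/2}$. Then
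$$\mathbb E[hf]\le\mathbb E|f_0|+o(1)=1-\Pr[b\ne0]+o(1).$$
By (8) and Lemma 1, $\Pr[b\ne0]\ge3\alpha/4$ with probability $1-o(1)$. Hence $\mathrm{err}(h)\ge\alpha/3$.

(c) Substitute $y_a=f_0(x^a)+b(x^a)\xi_a$ and expand $P=\sum_{|S|\le D}P_S\prod_{a\in S}\xi_a$, where each $P_S$ depends only on the challenges. For the reference device the $\xi_a$ are fair coins, so $\mathrm{Var}_{\rm ref}P\ge\sum_{S\ne\emptyset}\mathbb EP_S^2$. For the true device, $\xi_a=g(x^a)$. Cauchy–Schwarz and (13) give
$$|\mathbb EP-\mathbb E_{\rm ref}P|^2\le\mathrm{Var}_{\rm ref}P\sum_{1\le q\le D}N_0^q\Big(\frac{Cq^5}{n}\Big)^{kq/2}\le\mathrm{Var}_{\rm ref}P\sum_{q\ge1}\big(Cn^{-3\nu/8}\big)^q .$$
The last sum is $o(1)$. ∎

### 3.7 Algorithm for learning both layers

The learner has a training phase, which runs independent trials, and a testing phase, which selects one of them. Every step uses fresh CRPs.

**Algorithm 1: Learning a $(k_u,k_l)$-iPUF**

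**Input:** uniformly random CRPs, $k_u$, $k_l$, $\varepsilon$, $\delta$. **Output:** a hypothesis $h$.

1. Set $\eta$ to a small constant multiple of $\varepsilon$.
2. Repeat $O(\log(1/\delta))$ times:
   1. If $k_l\ge2$, make a call of degree $k_l$ and rank $2k_l$ with label $y$, and guess all $\hat v_j^\pm$.
   2. If $k_l=1$, guess $\hat p_+$ by a call of degree $1$ and rank $1$ with label $y$. Draw $\hat\mu$ uniformly from $[-1,1]$. Guess $\hat v_1^\pm$ by a call of degree $2$ and rank $2$ with label $y\,\mathrm{sign}(\hat p_+\cdot x)-\hat\mu$.
   3. Put $\hat g_\pm=\prod_j\mathrm{sign}(\hat v_j^\pm\cdot x)$. Guess all $\hat u_j$ by a call of degree $k_u$ and rank $k_u$ with label $y(\hat g_+-\hat g_-)/2$.
   4. For $i=0,\dots,T-1$, average (12) at width $\sigma_i$ over $N_i$ CRPs, set $\hat w_j\leftarrow\hat w_j+\gamma_0\hat U_j$ for all $j$, and normalize.
   5. Store the hypothesis $F(\mathrm{sign}(\hat Wx))$.
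3. Return the stored hypothesis with the fewest mistakes on $O(\log(1/\delta)/\varepsilon)$ CRPs.

## 4 Conclusion

We proved that a Gaussian-delay Interpose PUF, with a fixed number of chains and an interpose position away from the ends, is learnable in polynomial time from $O(n^{\kappa/2}\log n+n/\varepsilon)$ uniformly random CRPs at constant confidence. To this end, we recovered the two layers in turn by a spectral method, and refined them by Perceptron-type updates justified by a local limit theorem on the cube. The second term is optimal for every learner, and the exponent of the first cannot be lowered by statistical queries or low-degree tests. This supports the experimental finding of [20] that the cost of modelling an iPUF is governed by $\max(k_u,k_l)$. Our constants come from limiting arguments and are not explicit, so the bounds give no numerical estimate for a particular $n$. Efficient learning from arbitrarily distributed challenges remains open.

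## References

[1] J. Alman, S. Patel, R. A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.

[2] P. Awasthi, M.-F. Balcan, P. M. Long. The power of localization for efficiently learning linear separators with noise. J. ACM, 2017.

[3] L. Breiman. *Probability*. Addison-Wesley, 1968.

[4] G. Chandrasekaran, A. R. Klivans, K. Stavropoulos, A. Vasilyan. A fully polynomial-time algorithm for robustly learning halfspaces over the hypercube. arXiv:2511.07244, 2025.

[5] D. Chatterjee, D. Mukhopadhyay, A. Hazra. Interpose PUF can be PAC learned. Cryptology ePrint 2020/471.

[6] D. Chatterjee, D. Mukhopadhyay, A. Hazra. PAC learnability of iPUF variants. Cryptology ePrint 2022/165.

[7] A. Damian, J. D. Lee, J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.

[8] F. Ganji, S. Tajik, J.-P. Seifert. Why attackers win: on the learnability of XOR Arbiter PUFs. TRUST, 2015.

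[9] M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.

[10] A. R. Klivans, R. O'Donnell, R. A. Servedio. Learning intersections and thresholds of halfspaces. J. Comput. Syst. Sci., 2004.

[11] D. Kunisky, A. S. Wein, A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

[12] H. Latourelle-Vigeant, T. Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959, 2026.

[13] P. M. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. IEEE Trans. Neural Networks, 1995.

[14] S. Lu. Learning intersections of two halfspaces. arXiv:2612.19653, 2026.

[15] A. Montanari, E. Richard. A statistical model for tensor PCA. NIPS, 2014.

[16] P. H. Nguyen, D. P. Sahoo, C. Jin, K. Mahmood, U. Rührmair, M. van Dijk. The Interpose PUF: secure PUF design against state-of-the-art machine learning attacks. IACR TCHES, 2019.

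[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] Y. Sun, S. Ioannidis, A. Montanari. Learning mixtures of linear classifiers. ICML, 2014.

[19] J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII, 2016.

[20] N. Wisiol, C. Mühl, N. Pirnay, P. H. Nguyen, M. Margraf, J.-P. Seifert, M. van Dijk, U. Rührmair. Splitting the Interpose PUF: a novel modeling attack strategy. IACR TCHES, 2020(3):97–120.

[21] S. Yan, C. Zhang. Revisiting Perceptron: efficient and label-optimal learning of halfspaces. NIPS, 2017.
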